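# THE PRICE OF ELIMINATION IN PROBABLY APPROXIMATELY CORRECT SELECTION ON LARGE, NOISY RANDOM INSTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking and selection procedures are often compared on instances whose means are drawn at random. We find, with its leading constant, the least expected sample size on such instances among procedures that guarantee probably approximately correct selection for every configuration. The confidence level and tolerance are fixed, and the number of systems $k$ grows. Outputs are normal, with known, comparable variances that are large relative to the squared range of the means. For normally distributed means, the best elimination procedure that samples its survivors equally needs $(1+o(1))\log\log k$ times as many samples as the best unrestricted procedure. The loss vanishes if and only if the sample sizes of competing systems may differ by a factor much larger than $\log k$. We also obtain the loss for all exponential-power distributions of the means, where it is determined by the largest zero of an orthogonal polynomial.

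## 1 INTRODUCTION

A ranking and selection (R&S) procedure simulates $k$ systems and then chooses one. It gives a probably approximately correct (PAC) guarantee if, whatever the true means, the chosen mean is within $\delta$ of the largest with probability at least $1-\alpha$. Many procedures work by *elimination*: the surviving systems are sampled at a common rate, and a discarded system is never sampled again. Examples are the procedure of Paulson (1964), KN (Kim and Nelson 2001), median elimination (Even-Dar, Mannor, and Mansour 2002) and, for a common variance, BIZ (Frazier 2014).

The Envelope Procedure (EP) of Ma and Henderson (2017) discards nothing and allows the sample sizes to become very unequal. Its largest reported savings over KN and BIZ occur on random problem instances (RPI), whose means are independent normal draws, and these savings grow with $k$. This raises two questions. How much more can be saved on such instances? And how unequal must the sampling be to achieve those savings?

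Worst-case analysis does not settle them. Median elimination already attains the optimal worst-case order (Mannor and Tsitsiklis 2004), and Hassidim, Kupfer, and Singer (2020) find the asymptotic worst-case constant for elimination algorithms. Instance-dependent results concern other classes of procedures. Jamieson et al. (2013) separate adaptive from non-adaptive sampling, but elimination is adaptive. Ma (2018) gives an upper bound for the EP and a lower bound for general procedures. Simchowitz, Jamieson, and Recht (2017) show how confidence-bound procedures can avoid a factor $\log k$ on inferior systems. Aronow, Kallus, and Lopatto (2026) determine the instance-wise complexity of finding the exact best system, up to constant factors and with unrestricted sampling.

In this paper we answer both questions as $k\to\infty$, for comparable and large variances (Assumption 1). Table 1 shows the outcome for standard normal means. The improvement of order $\log k$ over the EP is what the work of Simchowitz, Jamieson, and Recht would suggest. Our main contribution is the two middle rows and the threshold at imbalance $\log k$, for which we know of no earlier counterpart, even up to constants.

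Table 1: Expected total sample size to first order for standard normal means, under Assumption 1. Here $S$ is the sum of the variances.

| Procedures | Sample size |
|---|---|
| EP with any sampling rule (variances at most polynomial in $k$) | at least $(1-\alpha)S$ |
| Best elimination procedure | $S\log(1/\alpha)\,\dfrac{\log\log k}{\log k}$ |
| Best with imbalance at most $\rho=o(\log k)$ | $S\log(1/\alpha)\,\dfrac{\log\log k-\log\rho}{\log k}$ |
| Best overall | $S\log(1/\alpha)\,\dfrac{1}{\log k}$ |

The loss arises because a typical system can be discarded quickly only once a far better system is known to exist. An unrestricted procedure learns this by sampling a few systems heavily. An elimination procedure must infer it from very noisy observations of all systems, which reveal only about $\log k/\log\log k$ moments of the distribution of the means. Those moments are consistent with a largest mean of about $\sqrt{2\log k/\log\log k}$, although the true value is about $\sqrt{2\log k}$.

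Several of our tools are borrowed. Moment matching and Gauss quadrature for normal mixtures appear in Wu and Verdú (2010), Cai and Low (2011), and Wu and Yang (2020). One-sided inference from a Kolmogorov neighborhood goes back to Donoho (1988), and Brennan, Vinayak, and Jamieson (2020) apply it to effect sizes in pilot experiments.

We state the main theorem in § 2. In § 3 we give a procedure and establish its validity and sample size. The lower bounds are in § 4, and § 5 concludes.

## 2 PROBLEM FORMULATION

System $i$ produces outputs $X_{ij}\sim\mathcal N(\mu_i,\sigma_i^2)$, $j\ge1$. Given the means, all outputs are independent, and the variances are known. A procedure takes samples one at a time and may randomize. It takes $N_i$ samples from System $i$ in total and selects $I^*$. It is *valid* if, for every $\mu\in\mathbb R^k$, it stops almost surely and

$$\mathbb P_\mu\big(\mu_{I^*}\ge\max_i\mu_i-\delta\big)\ge1-\alpha .$$

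**Definition 1** Let $\rho\in\{1,2,\ldots,\infty\}$. A procedure is *$\rho$-balanced* if, whenever it takes the $n$th sample from a system, no system has yet received more than $\rho n$ samples.

Elimination procedures are 1-balanced once the samples within each stage are interleaved. Every procedure is $\infty$-balanced. The definition does not restrict the statistics used for screening, stopping or selection.

We measure efficiency when the means are i.i.d. from the distribution $G$ with density proportional to $\exp(-|x|^p/p)$, where $p>0$. After a change of units, $p=2$ gives the means of the RPI configurations. Let $\mathcal C(\rho)$ be the infimum of $\mathbb E\sum_iN_i$ over valid $\rho$-balanced procedures, where the expectation covers both means and outputs. Write

$$L=\log k,\qquad \ell=\log(1/\alpha),\qquad \sigma=\max_i\sigma_i,\qquad S=\sum_i\sigma_i^2,\qquad q=(pL)^{1/p}.$$

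Since $\log G([x,\infty))\sim-x^p/p$, for each fixed $s>0$ we have

$$G([sq,\infty))=k^{-s^p+o(1)}. \tag{1}$$

Thus $q$ is the typical size of the largest mean.

**Assumption 1** The parameters $\alpha\in(0,1)$, $\delta>0$, $p>0$ and $\kappa\ge1$ are fixed as $k\to\infty$. The variances satisfy $\sigma_i^2\ge\sigma^2/\kappa$ for all $i$, and $\sigma/q\to\infty$.

The last condition says that a typical system needs many samples, so rounding does not affect the leading term. Sampling survivors in proportion to their variances is $\lceil\kappa\rceil$-balanced.

**Theorem 1** Suppose Assumption 1 holds, and let $\rho$ depend on $k$. Put $b_p=\sqrt\pi\,\Gamma(p/2)/\Gamma((p+1)/2)$.

(a) If $\rho/L\to\infty$, and in particular if $\rho=\infty$, then $\mathcal C(\rho)\sim2\ell S/q^2$.

(b) If $\rho/L\to0$, then
$$\frac{\mathcal C(\rho)}{\mathcal C(\infty)}\sim\left(\frac{2}{b_p}\log\frac{L}{\rho}\right)^{2/p}.$$

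(c) If $p=2$ and $\rho=O(L)$, then $\liminf\mathcal C(\rho)/\mathcal C(\infty)>1$.

Since $b_2=2$ and $b_1=\pi$, elimination costs a factor $\log\log k$ for normal means and $(2\pi^{-1}\log\log k)^2$ for Laplace means.

To treat (a) and (b) together, set $z=q$ in case (a). In case (b) set

$$h=\log(L/\rho),\qquad m_*=\frac{L}{2h},\qquad z=(p\,b_p\,m_*)^{1/p}. \tag{2}$$

In that case $h\to\infty$, $m_*\to\infty$ and $q/z=(2h/b_p)^{1/p}$. In both cases we must show that $\mathcal C(\rho)\sim2\ell S/z^2$.

We use standard facts about the orthonormal polynomials $\pi_j$ of $G$ (Szegő 1975). They satisfy $x\pi_j=a_{j+1}\pi_{j+1}+a_j\pi_{j-1}$ with $a_j>0$, and $\pi_j$ has leading coefficient $1/(a_1\cdots a_j)$. The zeros of $\pi_m$ are real and symmetric about 0. Let $x_m$ be the largest. The *Gauss quadrature* $G_m$ is a probability distribution on these zeros that has the same first $2m-1$ moments as $G$.

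Freud's conjecture, proved by Lubinsky, Mhaskar, and Saff (1988), states in our normalization that $a_j\sim\frac12(p\,b_p\,j)^{1/p}$ for every $p>0$. For $p=2$, simply $a_j=\sqrt j$. Consequently,

$$x_m\sim2a_m\sim(p\,b_p\,m)^{1/p}. \tag{3}$$

Indeed, $x_m$ is the top eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_1,\ldots,a_{m-1}$. Row sums give the upper bound in (3). The Rayleigh quotient of the indicator of the last $\lceil\sqrt m\rceil$ coordinates gives the lower bound.

## 3 THE SCOUT PROCEDURE

We describe the procedure in § 3.1, prove its validity in § 3.2, and bound its sample size in § 3.3. For a distribution $H$, let $F_{H,v}$ denote the distribution function of $H*\mathcal N(0,v)$.

### 3.1 The Procedure

The inputs are $k\ge3$, $\alpha$, $\delta$, $\rho$, the variances, and a parameter $\varepsilon\in(0,1/6)$. The procedure uses no knowledge of $G$.

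**Scout Procedure**

1. **Setup.** Let $r=\min(\rho,\lceil L^2\rceil)$, and call the first $K=\lceil k/L^3\rceil$ systems *scouts*. Set
$$\beta=\alpha/k,\qquad \lambda=-\log(\alpha-2\beta),\qquad N=\lceil8\sigma^2\delta^{-2}\log(k/\beta)\rceil .$$
Let $n_j=2^{j-1}\lceil N/k\rceil$, and let $J$ be the first index with $n_J\ge N$. Set $w=\log(3KJ/\beta)$ and $d=1/K+\sqrt{w/(2K)}$.

2. **Pilot.** In each round, take $r$ samples from every scout and one from every other system. After round $n_j$, for $j=1,\ldots,J$, let $\hat\mu_j$ be the average of the first $n_j$ outputs of all $k$ systems. Add independent normal noise to each scout's sample mean to obtain $Y_i\sim\mathcal N(\mu_i,v_j)$, where $v_j=\sigma^2/(rn_j)$. Let $\hat F_j$ be the empirical distribution function of $Y_1,\ldots,Y_K$. Let $\hat M_j$ be the larger of
$$\max_{i\le K}Y_i-\sqrt{2v_jw} \tag{4}$$
and
$$\inf\big\{x:\ \|\hat F_j-F_{H,v_j}\|_\infty\le d\ \text{ for some distribution $H$ on }(-\infty,x]\big\}, \tag{5}$$
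where (5) is read as $-\infty$ if the set is empty.

3. **End of the Pilot.** End the pilot at the first $j$ with $\hat M_j-\hat\mu_j\ge\sigma\sqrt{\varepsilon/n_j}$, and put $\hat M=\hat M_j$, $\hat\mu=\hat\mu_j$. If there is no such $j\le J$, end it after round $n_J$ and carry out Step 4 without discarding any system.

4. **Sampling and Screening.** For $n=1,\ldots,N$, take a fresh sample $X'_{in}$ from each surviving system. Discard System $i$ once
$$\sum_{l\le n}\Big(X'_{il}-\frac{\hat M+\hat\mu}{2}\Big)\le-\frac{\lambda\sigma_i^2}{\hat M-\hat\mu}. \tag{6}$$

5. **Termination.** Select the survivor with the largest sample mean in Step 4, or any system if none survives.

Both (4) and (5) are lower confidence limits for the largest mean. The first resembles the limits of the EP and is effective when the scouts are measured accurately. The second can show that a high mean exists without revealing which system has it. Rule (6) is Wald's one-sided sequential probability ratio test of $\hat M$ against $\hat\mu$.

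### 3.2 Probabilistic Guarantee

**Theorem 2** For every $k\ge3$ and all known variances, the Scout Procedure is valid and $\rho$-balanced.

*Proof.* Number the rounds of Steps 2 and 4 consecutively. A sample taken in round $n$ is at least the $n$th from its system. At that time no system has more than $rn\le\rho n$ samples. This proves balance.

Suppose $\hat F$ is the empirical distribution function of $K$ independent continuous random variables. Apply Hoeffding's inequality at points where $\mathbb E\hat F$ equals $1/K,\ldots,(K-1)/K$, and use monotonicity between them. This gives

$$\mathbb P\big(\|\hat F-\mathbb E\hat F\|_\infty>d\big)\le2Ke^{-w}. \tag{7}$$

Fix $\mu$. Then $\mathbb E\hat F_j=F_{H,v_j}$, where $H$ is the empirical distribution of the scouts' means. Except with probability $2Ke^{-w}$, the set in (5) therefore contains $\max_i\mu_i$. Also, (4) exceeds $\max_i\mu_i$ with probability at most $Ke^{-w}$. So with probability at least $1-\beta$, we have $\hat M_j\le\max_i\mu_i$ for all $j$.

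Condition on a pilot with $\hat M\le\max_i\mu_i$. Let $i$ be a best system, and let $V_n$ be its sum in (6). The increments of $V_n$ have mean at least $(\hat M-\hat\mu)/2$, so $\exp(-(\hat M-\hat\mu)V_n/\sigma_i^2)$ is a supermartingale. By Ville's inequality, System $i$ is discarded with probability at most $e^{-\lambda}=\alpha-2\beta$.

Finally, imagine that $N$ fresh samples are generated for every system. The probability that System $i$ is underestimated by $\delta/2$, or that some other system is overestimated by $\delta/2$, is at most $ke^{-N\delta^2/(8\sigma^2)}\le\beta$. Outside these three failure events the selection is good, and their probabilities sum to at most $\alpha$. □

### 3.3 The Sample Size

The following lemma shows how high the limit (5) reaches.

**Lemma 1** Fix $p>0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $m$. If $T>0$, $u=Tx_m^2/m\le c$, and $H$ is a distribution on $(-\infty,(1-\varepsilon)x_m]$, then

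$$D:=\|F_{G,1/T}-F_{H,1/T}\|_\infty\ge(cu)^m .$$

*Proof.* We first show that $D$ controls damped moments. Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$, and put $\psi_j(x)=\mathrm{He}_j(x)e^{-x^2/4}$. Cramér's inequality states that $|\psi_j|\le1.09\sqrt{j!}$ (Abramowitz and Stegun 1964, 22.14.17). Since $\psi_j$ vanishes at infinity and has at most $j+1$ critical points, its total variation is at most $3(j+1)\sqrt{j!}$.

For $Z\sim\mathcal N(\theta,1)$ we have $\mathbb E\,\mathrm{He}_j(Z)=\theta^j$. Completing the square then gives

$$\mathbb E\,\psi_j(\sqrt2Z)=2^{-(j+1)/2}\theta^je^{-\theta^2/4}.$$

Put $\theta=\sqrt T x$ and $y=Tx^2/4$. Integration by parts yields, for $j\le4m$,

$$\Big|\int x^je^{-y}\,d(G-H)\Big|\le5D\cdot3^j\sqrt{j!}\,T^{-j/2}\le5DR^j,\qquad R=6\sqrt{m/T}=\frac{6x_m}{\sqrt u}.$$

For a polynomial $g=\sum_jg_jx^j$, define the submultiplicative norm $\|g\|=\sum_j|g_j|R^j$. If $\deg g\le4m$, then

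$$\int ge^{-y}\,d(G-H)\le5D\|g\|. \tag{8}$$

Next we choose $g$. Let $Q$ be a multiple of $\pi_m(x)/(x-x_m)$ with $\int Q^2dG=1$. The polynomial $(x-x_m)Q^2$ has degree $2m-1$ and vanishes on the support of $G_m$, so $\int xQ^2dG=x_m$. Set

$$U=\sum_{i<m}\frac{y^i}{i!},\qquad g=\big(x-(1-\varepsilon)x_m\big)\,Q^2\,U .$$

Then $\deg g\le4m$, and $g\le0$ on the support of $H$. Moreover, $0\le1-Ue^{-y}\le y^m/m!$ and $|x-(1-\varepsilon)x_m|\le2x_m+x^2/x_m$. Hence

$$\int ge^{-y}\,d(G-H)\ge\varepsilon x_m-\int\Big(2x_m+\frac{x^2}{x_m}\Big)Q^2\,\frac{y^m}{m!}\,dG .$$

The last integrand is a polynomial of degree $4m$, so we may replace $G$ by $G_{2m+1}$. By (3), that distribution is supported on $[-Bx_m,Bx_m]$ for a constant $B\ge1$. The integral is thus at most $(2+B^2)x_m(eB^2u/4)^m$. If $u\le B^{-2}$ and $m$ is large, the left side of (8) is therefore at least $\varepsilon x_m/2$.

It remains to bound $\|g\|$. The coefficient of $\pi_{m-1}$ in $Q$ has absolute value at most 1. So the leading coefficient of $Q$ has absolute value at most $1/(a_1\cdots a_{m-1})$. By (3) and Stirling's formula, this is at most $(c_1x_m)^{-(m-1)}$ for some $c_1>0$. The zeros of $Q$ lie in $[-x_m,x_m]$, and $x_m\le R$. Also $\|U\|\le e^{TR^2/4}=e^{9m}$. Thus, for a constant $C_1$,

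$$\|g\|\le2R\Big(\frac{2R}{c_1x_m}\Big)^{2m-2}e^{9m}\le x_m\Big(\frac{C_1}{u}\Big)^m .$$

Now (8) gives $D\ge(\varepsilon/10)(u/C_1)^m$, and the lemma follows for small enough $c$. □

**Proposition 1** In cases (a) and (b) of Theorem 1, the Scout Procedure satisfies

$$\mathbb E\sum_iN_i\le\Big(\frac{2\ell}{(1-4\varepsilon)^2}+8\kappa\varepsilon+o(1)\Big)\frac{S}{z^2}.$$

*Proof.* We have $N=O(\sigma^2L)$, $n_J\le2N$, $J=O(L)$, $w=O(L)$, $Kr=o(k)$ and $d=k^{-1/2+o(1)}$. In particular, the procedure never takes more than $O(SL)$ samples.

Imagine that the pilot statistics are generated for all $j\le J$. Let $\mathcal E$ be the event that, for every $j$:

1. the set in (5) is nonempty and $\hat M_j\le\max_i\mu_i\le2q$;
2. $\|\hat F_j-F_{G,v_j}\|_\infty\le d$;
3. the best scout $i$ has $\mu_i\ge(1-\varepsilon)q$ and $Y_i\ge\mu_i-\sqrt{2v_jw}$;
4. $|\hat\mu_j|\le1+\delta$.

Each item fails with probability at most a negative power of $k$. For item 1, use the proof of Theorem 2 and (1). For item 2, apply (7) without conditioning on the means. For item 3, use (1) and the normal tail bound. For item 4, apply Chebyshev's inequality to the average of the means, and note that the noise in $\hat\mu_j$ is normal with variance at most $\sigma^2/N\le\delta^2/(8L)$. So the complement of $\mathcal E$ contributes $o(S/z^2)$ to the expected sample size. From now on we work on $\mathcal E$, with $k$ large.

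Call $j$ *late* if $n_j\ge\varepsilon\sigma^2/(9q^2)$. Since $\hat M_j-\hat\mu_j\le3q$, the condition in Step 3 can hold only at a late index. At such an index $v_j\le1/T$, where $T=\varepsilon r/(9q^2)$. We claim that

$$\hat M_j\ge(1-2\varepsilon)z\quad\text{for every late }j. \tag{9}$$

In case (a) we have $r/L\to\infty$. Hence $\sqrt{v_jw}=o(q)$, and (9) follows from (4) and item 3.

In case (b) we have $r=\rho$. Take $m=\lfloor(1-\varepsilon)^pm_*\rfloor$, so that $x_m\sim(1-\varepsilon)z$. By (2), $u=Tx_m^2/m$ is of order $e^{-h}h^{1-2/p}$, which tends to 0. Moreover,

$$(cu)^m=e^{-(1+o(1))hm}=k^{-(1-\varepsilon)^p/2+o(1)}>2d .$$

Convolution cannot increase the supremum distance between two distribution functions. Lemma 1 therefore gives $\|F_{G,v_j}-F_{H,v_j}\|_\infty>2d$ for every $H$ on $(-\infty,(1-\varepsilon)x_m]$. By item 2, no such $H$ is feasible in (5). By item 1, it follows that $\hat M_j\ge(1-\varepsilon)x_m$, which proves (9).

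By (9) and item 4, $\hat M_j\pm\hat\mu_j\ge(1-3\varepsilon)z\ge z/2$ at every late index. So the condition in Step 3 is met no later than the first $j$ with $n_j\ge4\varepsilon\sigma^2/z^2$. This threshold lies between $n_1$ and $N$. The pilot thus lasts at most $8\varepsilon\sigma^2/z^2$ rounds and uses at most $(8\kappa\varepsilon+o(1))S/z^2$ samples.

Now condition on the means and the pilot, and consider a system with $\mu_i\le\varepsilon z/2$. The negative of its sum in (6) is a random walk with drift $\nu\ge(1-4\varepsilon)z/2$. The system is discarded when this walk reaches a level that is at most $\lambda\sigma_i^2/((1-3\varepsilon)z)$. The normal distribution has decreasing mean residual life, so the expected overshoot is at most $\nu+\sigma_i$. By Wald's identity, the expected number of samples from this system in Step 4 is at most

$$\frac{\lambda\sigma_i^2}{(1-3\varepsilon)z\nu}+1+\frac{\sigma_i}{\nu}\le\frac{(2\ell+o(1))\,\sigma_i^2}{(1-4\varepsilon)^2z^2},$$

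because $\lambda\to\ell$ and $\sigma_i/z\to\infty$.

Finally, $z^p$ is at least of order $L/\log L$, so $\mathbb P(\mu_i>\varepsilon z/2)$ decays faster than every power of $L$. Each such system takes at most $N$ samples in Step 4. Together they contribute $o(S/z^2)$. □

## 4 LOWER BOUNDS

In § 4.1 we reduce the lower bounds to finding a distribution that has no high means but resembles $G$ through noise. We construct such distributions in § 4.2, and treat the EP in § 4.3.

### 4.1 A Reduction

The next lemma combines balance with a truncated form of the change-of-measure argument of Mannor and Tsitsiklis (2004). For $A>0$, put $\ell_A=\ell-e^{(\ell+1)/2-A/8}$.

**Lemma 2** Suppose Assumption 1 holds, and fix $A$ with $\ell_A>0$. Let $M\to\infty$ with $M=O(q)$, and put $n=\lceil A\sigma^2/M^2\rceil$. Let $H$ be a distribution on $(-\infty,M]$ whose second moment is bounded in $k$. Consider the two laws of $(X_{ij}:i\le k,\ j\le\rho n)$ obtained by drawing the means i.i.d. from $G$ and from $H$. If their total variation distance tends to 0, then

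$$\mathcal C(\rho)\ge(1-o(1))\,\frac{2\ell_AS}{M^2}.$$

*Proof.* Fix a valid $\rho$-balanced procedure, a configuration $\mu$ with $\max_l\mu_l\le M$, and a system $i$ with $\mu_i\ge-\sqrt M$. Form $\mu'$ by raising $\mu_i$ by $\Delta=M+\sqrt M+2\delta$. Under $\mu'$, System $i$ is the only good selection.

Let $\Lambda_j$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $j$ outputs of System $i$. Under $\mu$ it is a random walk with $\mathcal N(\gamma,2\gamma)$ steps, where $\gamma=\Delta^2/(2\sigma_i^2)$. Consider the filtration that starts with the procedure's randomization and all outputs of the other systems, and then reveals the outputs of System $i$ one at a time. In this filtration $\tau=\min(N_i,n)$ is a stopping time, and the event $\mathcal B=\{N_i\le n,\ I^*\ne i\}$ is determined at time $\tau$.

With $W=-\inf_{j\ge0}\Lambda_j$, we have

$$\Lambda_\tau\ge\ell+1-e^{\ell-\Lambda_\tau}\mathbf 1_{\mathcal B}-e^{(\ell+1-\Lambda_n)/2}-(\ell+1+W)\mathbf 1\{I^*=i\}. \tag{10}$$

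On $\mathcal B$ this follows from $e^x\ge1+x$. On $\{N_i>n\}$ it follows from $x\le e^{x/2}$. On $\{I^*=i\}$ it follows from $\Lambda_\tau\ge-W$.

We now take expectations in (10) under $\mu$. Validity gives $\mathbb E_\mu[e^{-\Lambda_\tau}\mathbf 1_{\mathcal B}]=\mathbb P_{\mu'}(\mathcal B)\le e^{-\ell}$. Next, $\mathbb E_\mu e^{-\Lambda_n/2}=e^{-n\gamma/4}\le e^{-A/8}$. Ville's inequality gives $\mathbb P_\mu(W\ge x)\le e^{-x}$, so $\mathbb E_\mu W^2\le2$. By Wald's identity and the Cauchy–Schwarz inequality,

$$\frac{\Delta^2}{2\sigma_i^2}\,\mathbb E_\mu\min(N_i,n)\ge\ell_A-(\ell+3)\sqrt{\mathbb P_\mu(I^*=i)} .$$

Let $Z=\sum_i\min(N_i,n)$. Multiplying by $\sigma_i^2$ and summing gives

$$\frac{\Delta^2}{2}\,\mathbb E_\mu Z\ge\ell_A\sum_{i:\,\mu_i\ge-\sqrt M}\sigma_i^2-(\ell+3)\sigma^2\sqrt k .$$

Average over means drawn from $H$. We have $H((-\infty,-\sqrt M))\to0$, $\Delta\sim M$ and $\sigma^2\sqrt k=o(S)$. Hence $\mathbb E_HZ\ge(1-o(1))2\ell_AS/M^2$.

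Once some system has received more than $\rho n$ samples, balance prevents every $\min(N_i,n)$ from increasing further. So $Z$ is a function of the randomization and of $(X_{ij}:i\le k,\ j\le\rho n)$. Since $0\le Z\le kn=O(S/M^2)$, the hypothesis gives $|\mathbb E_GZ-\mathbb E_HZ|=o(S/M^2)$. All error terms are uniform over procedures, and $\sum_iN_i\ge Z$. □

### 4.2 Hiding the High Means

We need a standard moment-matching bound (Cai and Low 2011, Wu and Yang 2020), and include its short proof.

**Lemma 3** Let $H_0$ and $H_1$ be symmetric distributions on $[-R,R]$ with the same first $2m-1$ moments. For $T>0$ and $t=TR^2$,

$$\chi^2\big(F_{H_1,1/T}\,\|\,F_{H_0,1/T}\big)\le4e^{3t/2}\Big(\frac{et}{2m}\Big)^{2m}.$$

*Proof.* After scaling by $\sqrt T$, the two densities are
$$f_i(x)=\phi(x)\,\mathbb E_ie^{\theta x-\theta^2/2}=\phi(x)\sum_j\mathrm{He}_j(x)\,\mathbb E_i\theta^j/j!,$$
where $\theta^2\le t$ and $\phi$ is the standard normal density. Jensen's inequality gives $f_0\ge e^{-t/2}\phi$. By orthogonality,
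$$\int(f_1-f_0)^2/\phi\le4\sum_{j\ge2m}t^j/j!\le4e^tt^{2m}/(2m)! .$$
Now use $(2m)!\ge(2m/e)^{2m}$. □

*Proof of Theorem 1.* The upper bounds in (a) and (b) follow from Theorem 2 and Proposition 1 on letting $\varepsilon\downarrow0$. For the lower bounds we apply Lemma 2 three times.

*Case (a).* Take $M=(1+\varepsilon)q$, and let $H$ be $G$ conditioned on $(-\infty,M]$. By (1), the two laws of the mean vector are within $kG((M,\infty))=o(1)$ in total variation. Apply Lemma 2, and then let $A\to\infty$ and $\varepsilon\downarrow0$.

In the other cases $\rho$ is finite. The average of the first $\rho n$ outputs of System $i$ is a sufficient statistic. Its noise variance is $1/T_i$, where for large $k$

$$T_i=\rho n/\sigma_i^2\le2\kappa A\rho/M^2. \tag{11}$$

Since $1+\chi^2$ is multiplicative over independent systems, a divergence of $o(1/k)$ for each system, uniformly in $i$, implies that the total variation distance tends to 0.

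*Case (b).* Let $\tilde G$ be $G$ conditioned on $[-2q,2q]$. By (1), replacing $G$ by $\tilde G$ changes the law of the mean vector by $o(1)$ in total variation. Take $m=\lceil(1+\varepsilon)m_*\rceil$, and let $H$ be the $m$-point Gauss quadrature of $\tilde G$. It is symmetric, lies in $[-2q,2q]$, and has the same second moment as $\tilde G$.

We check that the largest atom $\tilde x$ of $H$ is less than $x_m$. Let $\tilde\pi$ be the monic polynomial whose zeros are the atoms of $H$, and put $f=\tilde\pi^2/(x^2-\tilde x^2)$. This polynomial has degree $2m-2$ and vanishes at every atom, so $\int f\,d\tilde G=0$. It is positive outside $[-2q,2q]$, so $\int f\,dG_m=\int f\,dG>0$. Since $f\le0$ on $[-\tilde x,\tilde x]$, we get $x_m>\tilde x$.

We may therefore take $M=x_m\sim(1+\varepsilon)^{1/p}z$. Apply Lemma 3 to $\tilde G$ and $H$, with $R=2q$ and $T=T_i$. By (2) and (11),

$$t=O(\rho h^{2/p})=O(Le^{-h}h^{2/p})=o(L),\qquad \frac{et}{2m}=O(e^{-h}h^{1+2/p}).$$

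The divergence for each system is thus at most

$$\exp\big(o(L)-(1-o(1))\,2mh\big)=k^{-1-\varepsilon+o(1)} .$$

Apply Lemma 2, and then let $A\to\infty$ and $\varepsilon\downarrow0$. This gives $\mathcal C(\rho)\ge(1-o(1))2\ell S/z^2$.

*Case (c).* Suppose $\rho\le CL$, and set

$$T_0=2\kappa AC,\qquad \zeta=\frac1{1+T_0},\qquad M^2=(2-\zeta/2)L .$$

Then $T_i\le T_0$ by (11). Let $H$ be $G=\mathcal N(0,1)$ conditioned on $(-\infty,M]$.

Let $\xi\sim G$, and let $Y$ be $\xi$ plus independent $\mathcal N(0,1/T_i)$ noise. The likelihood ratio of $F_{H,1/T_i}$ to $F_{G,1/T_i}$ at $Y$ is $\mathbb P(\xi\le M\mid Y)/\mathbb P(\xi\le M)$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$. Then $(\xi,\xi')$ is standard bivariate normal with correlation $T_i/(1+T_i)\le1-\zeta$. The divergence is the variance of the likelihood ratio, so it is at most

$$4\,\mathbb E\big[\mathbb P(\xi>M\mid Y)^2\big]\le4\,\mathbb P(\xi+\xi'>2M)\le4e^{-M^2/(2-\zeta)}=o(1/k).$$

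Lemma 2 and part (a) now give

$$\liminf\frac{\mathcal C(\rho)}{\mathcal C(\infty)}\ge\frac{\ell_A/\ell}{1-\zeta/4}.$$

As $A$ grows, $1-\ell_A/\ell$ decays exponentially, whereas $\zeta$ is of order $1/A$. So the right side exceeds 1 for large $A$. □

### 4.3 The Envelope Procedure

The EP uses the limits $\bar X_i(n)\pm\eta\sigma_i/\sqrt n$, where $\bar X_i(n)$ is the mean of the first $n$ outputs of System $i$. It allows at most $N_{\rm EP}$ samples per system. The constant $\eta$ is chosen so that a standard normal random walk stays below $\eta\sqrt n$ for all $n\le N_{\rm EP}$ with probability at least $(1-\alpha)^{1/k}$. At termination, the selected system's lower limit plus $\delta$ is at least every other upper limit.

**Proposition 2** Suppose Assumption 1 holds and $\sigma$ is at most polynomial in $k$. Under any sampling rule that respects the bound $N_{\rm EP}$, the EP satisfies

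$$\mathbb E\sum_iN_i\ge(1-\alpha-o(1))\,\frac{2LS}{q^2}.$$

*Proof.* The condition on $\eta$ at $n=1$ forces $\eta\ge(1-o(1))\sqrt{2L}$. Fix $\varepsilon\in(0,1/2)$, and put $n^*=2L\sigma^2/q^2$. With probability at least $1-\alpha-o(1)$, no lower limit ever exceeds its true mean and $\max_i\mu_i\le(1+\varepsilon)q$.

For each $j$, with probability $1-o(1)$ we also have $\mu_j\ge-\varepsilon q$ and

$$\bar X_j(n)\ge\mu_j-\varepsilon\sigma_j\sqrt{2L/n}\quad\text{for all }n\le n^*.$$

Indeed, the maximal inequality on dyadic blocks bounds the failure probability of the last display by $(1+\log_2n^*)k^{-\varepsilon^2/2}=o(1)$.

Suppose these events hold and $j\ne I^*$. Either $N_j>n^*$, or the stopping rule gives $(1-2\varepsilon)\sigma_j\sqrt{2L/N_j}\le(1+3\varepsilon)q$ for large $k$. In both cases,

$$N_j\ge\Big(\frac{1-2\varepsilon}{1+3\varepsilon}\Big)^2\frac{2L\sigma_j^2}{q^2}.$$

Sum over $j$, losing at most $n^*=o(LS/q^2)$ for the selected system. Then take expectations and let $\varepsilon\downarrow0$. □

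## 5 CONCLUSIONS

Under Assumption 1, with normal means and variances at most polynomial in $k$, the sample size of the EP can be reduced by a factor of at least $(1-\alpha-o(1))\log k/\log(1/\alpha)$. A new sampling rule alone cannot achieve this, by Proposition 2. A suitable elimination procedure already beats the EP by an unbounded factor. Theorem 1 nevertheless supports Ma and Henderson's use of unequal sampling: elimination loses a factor $\log\log k$, and first-order optimality requires an imbalance much larger than $\log k$.

These results are asymptotic, and $\log\log k$ is only about 2.2 at $k=10^4$. We make no claim about the performance of the Scout Procedure at that size. The bounded variance ratio also excludes the chi-squared variances used in the experiments of Ma and Henderson (2017). Systems with very small variances might serve as scouts even under equal sampling, so that case could behave differently. The exact value of $\mathcal C(\rho)/\mathcal C(\infty)$ when $\rho$ is a constant multiple of $\log k$ also remains open.
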